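\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Rwc}{R^{\mathrm{wc}}}
\newcommand{\Rre}{R^{\textup{re-draw}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Near-Optimal Regret for Robust Blackbox Optimization:\\ The Number of Scenarios Enters Additively}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
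\maketitle

\begin{abstract}
This paper studies the maximization of the worst of $N$ sampled scenarios of a blackbox function on a finite set $X$. Each scenario is a Gaussian Process (GP), and each iteration yields one noisy value of one scenario. Existing bounds on the average regret after $T$ iterations involve the information gain of all scenarios together, which can be of order $N$ times the gain $\gamma_T$ of one. We show that a confidence bound algorithm has expected regret $\tilde O(\sqrt{\gamma_T/T}+N\gamma_T/T)$ for unit-variance kernels with comparable metrics, in every dimension. Over arbitrary kernels with variances in $[s^2,1]$, we prove that the minimax expected regret is
\[
\min\Big\{1,\ \sqrt{N|X|/T},\ \sqrt{|X|/T}+N|X|/(sT)\Big\}
\]
up to logarithmic factors. The results concern a worst-case regret that dominates the scenario regret under re-draw of Bopardikar and Srivastava. For unit variances, they also give consistency at every frequency of re-draw.
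\end{abstract}

\section{Introduction}
In robust blackbox optimization, a design must perform well for many values of an uncertain parameter, while performance can be measured only through noisy simulations. The scenario approach \cite{CC} replaces the parameter by $N$ independent samples and optimizes against the worst of them. A reliable design calls for a large $N$. In a bandit setting, however, each sample is one more unknown function to be learned. This paper determines how much regret the additional samples cause.

Bopardikar and Srivastava \cite{BS} posed this problem with one GP per scenario. Building on the GP upper confidence bound (GP-UCB) algorithm \cite{SKKS}, they gave a bound $\tilde O(\sqrt{N\gamma_T/T})$, and hence $\tilde O(\sqrt{N|X|/T})$, on their scenario regret under re-draw. The StableOpt algorithm \cite{BSJC} controls the worst-case value of the chosen design in terms of the information gain of the joint function of design and parameter. Its guarantee for functions of bounded kernel norm was recently sharpened in \cite{MCS}. For finitely many arms, \cite{WS} obtains a simple regret that reads $\tilde O(\sqrt{N|X|/T})$ in our notation. In all of these bounds, the leading term pays for learning every scenario accurately.

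For a single objective, it is known that a prior reduces regret by making near-ties unlikely. This underlies the Bayes regret bounds in \cite{Lai,AKKCS} and the GP bounds in \cite{Scarlett,Iwazaki}, which use quadratic growth near the maximizer. We borrow from \cite{CGS,Iwazaki} the device of treating coarse and fine iterations separately. Near-maximizers of one GP are studied quantitatively in \cite{Ota}, and anti-concentration of Gaussian min-max values in \cite{PT}. Here we must locate the near-maximizers of a minimum of many GPs, while losing only logarithms of $N$ and $|X|$.

This paper makes three contributions. First, we prove regret bounds in which $N$ enters the leading term only through logarithms. The remaining term is, up to logarithms, the square of the earlier bound. The main tool is a dimension-free quadratic growth estimate for a minimum of independent GPs. Second, we prove lower bounds for every algorithm. They match up to logarithms, and they show that the improvement requires a lower bound on the prior variance. Third, we sharpen the consistency analysis of \cite{BS}. With $T^\nu$ re-draws, the decay exponent improves from $(1-\nu)/2$ to $\min\{1/2,1-\nu\}$. In the case $\nu=1$, which is not covered there, the optimal worst-case regret for non-degenerate unit-variance kernels has order $1/\sqrt{\log T}$.

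Section~\ref{sec:background} collects standard tools, and Section~\ref{sec:problem} defines the model and the regret. Section~\ref{sec:upper} contains the algorithm and the upper bounds. Section~\ref{sec:lower} treats lower bounds and consistency, and Section~\ref{sec:conclusion} lists open questions. The longer proofs are in the appendix.

\section{Background Results and Notation}\label{sec:background}
Throughout, $X$ is a finite set with $m:=|X|\ge2$, and $\rho^2>0$ is the noise variance. The notation $\tilde O$ hides powers of $\log(NmT)$ and constants that depend on $\rho$.

\subsection{Information Gain \cite{SKKS}}
For a kernel $k$ with $k(x,x)\le1$ and a set $Y\subseteq X$, let
\[
\gamma_n(k,Y):=\max_{z_1,\dots,z_n\in Y}\tfrac12\log\det\big(I+\rho^{-2}[k(z_a,z_b)]_{a,b}\big)\le\tfrac{|Y|}{2}\log(1+n/\rho^2),
\]
with $\gamma_0:=0$. Set $C_\rho:=8/\log(1+\rho^{-2})$.

\begin{lemma}[Sum of variances, Lemmas 5.3 and 5.4 of \cite{SKKS}]\label{lem:info}
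Let $z_1,\dots,z_n\in Y$, and let $\sigma_j^2$ be the posterior variance after noisy observations at $z_1,\dots,z_j$. Then $4\sum_{j=1}^n\sigma_{j-1}^2(z_j)\le C_\rho\gamma_n(k,Y)$.
\end{lemma}

The bound persists if other observations are interleaved, because these only reduce the variances.

\subsection{Gaussian Estimates}
The standard normal density $\phi$ and distribution function $\Phi$ satisfy
\begin{equation}\label{eq:mills}
\Phi(-|z|)\le\tfrac12e^{-z^2/2},\qquad -z\le\phi(z)/\Phi(z)\le1+\max\{-z,0\}.
\end{equation}
The minimum of $N\ge2$ independent standard normals has variance at most $C/\log N$ for an absolute constant $C$ \cite{BT}. We also use the following standard fact.

\begin{lemma}[Conditioning on a convex set]\label{lem:convex}
If $\theta$ is standard Gaussian in $\real^n$ and $K$ is a closed convex set of probability $q>0$, then $\E[\,|\theta|^2\mid\theta\in K]\le n+2\log(1/q)$.
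\end{lemma}
\begin{proof}
Let $b:=\E[\theta\mid\theta\in K]\in K$. The probability of $b+c(K-b)$ is nondecreasing in $c>0$. Differentiating at $c=1$ gives $\E[n-\langle\theta,\theta-b\rangle\mid\theta\in K]\ge0$, so the second moment is at most $n+|b|^2$. By Jensen's inequality, $e^{|b|^2}\le\E[e^{\langle b,\theta\rangle}\mid\theta\in K]\le e^{|b|^2/2}/q$.
\end{proof}

\section{Problem set-up}\label{sec:problem}
We use the model of \cite{BS}. Let $D_N=\{d_1,\dots,d_N\}$ consist of independent and identically distributed scenarios $d_i=(\omega_i,\delta_i)$. Here $\delta_i$ is the uncertain parameter and $\omega_i$ selects a sample path. Write $f_i:=F(\cdot,d_i)$ for the blackbox function under scenario $i$.

\begin{assumption}[Gaussian scenarios]\label{as:gp}
Given $\delta_i$, the function $f_i$ is a centered GP on $X$ with a known kernel $k^{\delta_i}$. For some $s\in[0,1]$, we have $s^2\le k^\delta(x,x)\le1$ for all $x$ and $\delta$.
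\end{assumption}

This assumption holds throughout. The value $s=0$ is allowed, with the convention $1/0=\infty$. Define
\[
\dist_\delta(x,y)^2:=k^\delta(x,x)+k^\delta(y,y)-2k^\delta(x,y).
\]
The next assumption is used only where it is named.

\begin{assumption}[Comparable kernels]\label{as:comp}
We have $s=1$, and there is $\kappa\ge1$ such that $\dist_\delta(x,y)^2\le\kappa\dist_{\delta'}(x,y)^2$ for all $x,y,\delta,\delta'$.
\end{assumption}

Any single unit-variance kernel has $\kappa=1$. If $k^\delta(x,y)=\chi(\|x-y\|^2/l_\delta^2)$, where $\chi$ is convex and nonincreasing with $\chi(0)=1$, then one can take $\kappa=(\sup_\delta l_\delta/\inf_\delta l_\delta)^2$. This covers squared exponential and Mat\'ern kernels with an uncertain length scale, in any dimension.

The information gains of one scenario and of all scenarios together are
\[
\gamma_T(Y):=\sup_\delta\gamma_T(k^\delta,Y),\quad \gamma_T:=\gamma_T(X),\quad
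\Gamma_T:=\max_{T_1+\dots+T_N=T}\sum_{i=1}^N\gamma_{T_i}(k^{\delta_i},X)\le N\gamma_T.
\]

At iteration $t$, an algorithm chooses $(x_t,i_t)$ and observes $f_{i_t}(x_t)$ with independent $\mathcal N(0,\rho^2)$ noise. Let
\[
g(x):=\min_{i\le N}f_i(x),\qquad J=J(D_N):=\max_{x\in X}g(x),
\]
and let $x^*$ be a maximizer. Robustness is tested against an extra scenario $d^t_{N+1}$, which is drawn afresh $\alpha(T)\le T$ times during the horizon.

\begin{definition}[Scenario regrets]
The \emph{regret under re-draw} of \cite{BS} and the \emph{worst-case regret} (compare \cite{BSJC,MCS}) are
\[
\Rre_T:=\frac1T\sum_{t=1}^T\big(J(D_N\cup\{d^t_{N+1}\})-f_{i_t}(x_t)\big),\qquad
\Rwc_T:=\frac1T\sum_{t=1}^T\big(J-g(x_t)\big).
\]
\end{definition}

\section{Worst-case Scenario Regret}\label{sec:upper}
We first compare the two regrets and then bound the larger one.

\subsection{Relation to the regret under re-draw}
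\begin{proposition}[Domination]\label{prop:dom}
For every algorithm, every $N$ and every sequence of extra scenarios, $\Rre_T\le\Rwc_T$.
\end{proposition}
\begin{proof}
An extra scenario cannot raise $J$, and $f_{i_t}(x_t)\ge g(x_t)$.
\end{proof}

Thus each upper bound below also holds for $\Rre_T$. We work with $\Rwc_T$ because a small $\Rre_T$ does not certify a robust design. Indeed, $J\le\max_xf_1(x)$, so running GP-UCB on $f_1$ alone already gives $\Rre_T\le\tilde O(\sqrt{\gamma_T/T})$. The worst-case regret evaluates $x_t$ against all $N$ scenarios and admits no such shortcut.

\subsection{A confidence bound algorithm}
Algorithm~\ref{alg} chooses $x_t$ as in \cite{BS}, but selects the scenario by its lower confidence bound. This is the StableOpt rule of \cite{BSJC}; our contribution is its analysis. For $\epsilon\in(0,1)$, set
\[
\beta_t:=2\log\frac{Nm\pi^2t^2}{3\epsilon},\qquad \ell:=\log\frac{8Nm}{\epsilon}.
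\]

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{Input:} the kernels $k^{\delta_1},\dots,k^{\delta_N}$, and $\rho,\epsilon$.
\FOR{$t=1,2,\dots$}
\STATE Compute the posterior mean $\mu^i_{t-1}$ and standard deviation $\sigma^i_{t-1}$ of each $f_i$.
\STATE Let $U^i_t:=\mu^i_{t-1}+\sqrt{\beta_t}\,\sigma^i_{t-1}$ and $L^i_t:=\mu^i_{t-1}-\sqrt{\beta_t}\,\sigma^i_{t-1}$.
\STATE Choose $x_t\in\argmax_x\min_iU^i_t(x)$ and $i_t\in\argmin_iL^i_t(x_t)$.
\STATE Query scenario $i_t$ at $x_t$.
\ENDFOR
\end{algorithmic}
\caption{Scenario UCB with pessimistic scenario selection}\label{alg}
\end{algorithm}

\begin{theorem}[Additive regret bounds]\label{thm:main}
For Algorithm~\ref{alg}, each of the following bounds holds simultaneously for all $T\ge1$ with the stated probability.
\begin{enumerate}
\item With probability at least $1-\epsilon$, $\ \Rwc_T\le\sqrt{C_\rho\beta_T\Gamma_T/T}$.
\item Let $s>0$, and let $X_1,\dots,X_M$ partition $X$ into sets whose $\dist_\delta$-diameter is at most $s/(24\ell)$ for every $\delta$. (Singletons always qualify.) With probability at least $1-\epsilon$,
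\[
\Rwc_T\le\sqrt{\frac{8\ell\,C_\rho\beta_T\sum_{j=1}^M\gamma_T(X_j)}{T}}+\frac{6\sqrt\ell}{s}\cdot\frac{C_\rho\beta_T\Gamma_T}{T}.
\]
\item Under Assumption~\ref{as:comp}, for any $p\in(0,1)$, with probability at least $1-\epsilon-p$,
\[
\Rwc_T\le\sqrt{\frac{8\ell\,C_\rho\beta_T\gamma_T}{T}}+\frac{2^{14}\kappa\ell^5}{p}\cdot\frac{C_\rho\beta_T\Gamma_T}{T}.
\]
\end{enumerate}
\end{theorem}

Statement 1 is the known type of bound \cite{BS,BSJC}. Statements 2 and 3 are new. The algorithm does not use $s$, $\kappa$, $p$ or the partition.

The improvement has two sources. At each point, only $O(\ell)$ scenarios are nearly the worst. Moreover, under Assumption~\ref{as:comp}, all nearly optimal points are close to $x^*$, so they share these scenarios. The second fact comes from the following result, which needs no smoothness.

\begin{proposition}[Quadratic growth]\label{prop:growth}
Let $f_1,\dots,f_N$ be independent centered GPs on $X$ with kernels $k_i$, where $k_i(x,x)=1$ and $k_i(x,y)<1$ for $x\ne y$. Let $\ell$ be any number with $2+\log(Nm)\le\ell\le N/8$. For every $\tau>0$, with probability at least $1-7\ell^3\tau-me^{-\ell}$,
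\[
J-g(y)\ge\frac\tau2\min_{i\le N}\big(1-k_i(x^*,y)\big)\qquad\text{for all }y\in X.
\]
\end{proposition}

\begin{corollary}[Expected regret]\label{cor:rates}
Run Algorithm~\ref{alg} with $\epsilon=1/(2T^2)$.
\begin{enumerate}
\item For arbitrary kernels, $\E\Rwc_T=\tilde O(\Psi)$, where
\[
\Psi:=\min\Big\{1,\ \sqrt{\frac{Nm}{T}},\ \sqrt{\frac mT}+\frac{Nm}{sT}\Big\}.
\]
\item Under Assumption~\ref{as:comp}, $\E\Rwc_T=\tilde O\big(\sqrt{\gamma_T/T}+\kappa N\gamma_T/T\big)$.
\item Suppose that $s>0$, $X\subset[0,1]^n$ and $\dist_\delta(x,y)\le c\|x-y\|^h$ for all $x,y,\delta$, where $c,h>0$. Then $\E\Rwc_T=\tilde O\big(\sqrt{\gamma_T/T}+N/T\big)$. In this statement only, the hidden constants and powers also depend on $s,n,c,h$.
\end{enumerate}
\end{corollary}

For example, with $\kappa$ fixed and $N\le\sqrt{T/\gamma_T}$, statement 2 matches the GP-UCB bound for a single function up to logarithms.

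\section{Lower Bounds and Consistency}\label{sec:lower}
The lower bounds below concern $\Rwc_T$. They apply to all algorithms, including randomized ones that know the kernels and the horizon.

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item For all $N,T\ge1$, $m\ge2$ and $s\in[0,1]$, there is a kernel, common to all scenarios and with constant variance in $[s^2,1]$, for which every algorithm satisfies
\[
\E\Rwc_T\ge c_\rho\,\Psi/\log^{7/2}(23Nm).
\]
Here $c_\rho>0$ depends only on $\rho$.
\item Let $s=1$, and suppose that two points $y_1,y_2$ satisfy $\dist_\delta(y_1,y_2)\ge2r_0>0$ for all $\delta$. There are an absolute constant $c>0$ and a threshold $N_0(r_0)$ such that, for $N\ge N_0(r_0)$, every algorithm satisfies
\[
\E\Rwc_T\ge c\min\{1,N/T\}/\sqrt{\log N}.
\]
\end{enumerate}
\end{theorem}

Hence $\Psi$ is the minimax rate up to logarithms. When $s=0$ and $T\ge Nm$, it equals $\sqrt{Nm/T}$, so no additive bound holds without a lower bound on the variance. When $s=1$, the kernel in statement 1 has $\kappa=1$ and $\gamma_T=\tilde O(m)$. Both terms of Corollary~\ref{cor:rates}(2) are therefore needed in general. Statement 2 shows that the term $N/T$ of Corollary~\ref{cor:rates}(3) is needed for every unit-variance family that separates two points.

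We now use the sample size prescribed in \cite{BS}, which has two confidence parameters $\eta,\zeta\in(0,1)$.

\begin{proposition}[Consistency]\label{prop:cons}
Fix $X$, $\eta$, $\zeta$ and a family of kernels with $s=1$. Let $N=\lceil\alpha(T)\eta^{-1}\log(1/\zeta)\rceil$, and run Algorithm~\ref{alg} with $\epsilon=1/(2T^2)$.
\begin{enumerate}
\item If $\alpha(T)=T^\nu$ with $0\le\nu<1$, then $\E\Rwc_T=\tilde O(T^{-\min\{1/2,\,1-\nu\}})$.
\item For every frequency of re-draw $\alpha$, $\E\Rwc_T=O(1/\sqrt{\log T})$.
\end{enumerate}
Under the hypothesis of Theorem~\ref{thm:lower}(2), no algorithm improves the first exponent for $\nu\ge1/2$, or the second rate for $\alpha(T)=T$.
\end{proposition}

As an illustration, the example in \cite{BS} uses squared exponential kernels with length scales in $[0.05,0.06]$ on a grid in $[0,1]$. It has $s=1$ and $\kappa=1.44$. For $\alpha(T)=T^{0.4}$ and the prescribed $N$, the bound improves from $\tilde O(T^{-0.3})$ to $\tilde O(T^{-0.5})$. For $\alpha(T)=T$, the optimal expected worst-case regret is $\Theta(1/\sqrt{\log T})$. In this last regime the decay comes from the concentration of $g$, and every algorithm attains it.

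\section{Conclusion and Future Directions}\label{sec:conclusion}
When the prior variance is bounded below, the number of scenarios enters the minimax regret only through logarithms and a term that decays like $1/T$. We determined this regret up to logarithms for all $N$, $|X|$, $T$ and $s$, and obtained a dimension-free information gain bound for comparable kernels.

We have not optimized the logarithmic factors. It is open whether another algorithm can avoid the factors $\kappa$ and $1/p$ in Theorem~\ref{thm:main}(3). Another direction is to reduce $\gamma_T$ itself for smooth kernels, as \cite{Iwazaki} does for one function.

\appendix
\section{Appendix: Mathematical Proofs}
Write $r_t:=J-g(x_t)$ and $B:=\sqrt{2\log N}$.

\subsection{Proof of Proposition~\ref{prop:growth}}
We shrink the part of each scenario that is not explained by its value at a point $x$. If $x$ remains optimal after shrinking, then it was optimal with a quadratic margin. We show that the probability of remaining optimal decreases slowly, because few scenarios affect it.

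Define $u$ by $\Phi(u)=\ell/N\le1/8$. Then $u\le-1$ and $\Prob(J>u)\le me^{-\ell}$. The maximizer $x^*$ is almost surely unique, since $f_i(x)-f_j(y)$ has positive variance for $x\ne y$.

\medskip\noindent\emph{Step 1: Shrinking.}
Write $f_i(y)=\langle\theta_i,\psi_i(y)\rangle$, with independent standard Gaussian vectors $\theta_i\in\real^m$ and unit vectors $\psi_i(y)$. Fix $x\in X$ and put
\[
z_i:=\min\{f_i(x),0\},\qquad v:=\min_iz_i,\qquad \xi_i:=\theta_i-z_i\psi_i(x).
\]
For $\lambda\ge0$, define
\begin{gather*}
f_i^\lambda(y):=z_ik_i(x,y)+e^{-\lambda}\langle\xi_i,\psi_i(y)\rangle,\\
E_x^\lambda:=\big\{v\le u\text{ and }\min_if_i^\lambda(y)\le v\text{ for all }y\in X\big\},\qquad P_x(\lambda):=\Prob(E_x^\lambda).
\end{gather*}
Note that $f_i^\lambda$ depends only on $\theta_i$, that $f_i^0=f_i$, and that $E_x^0=\{x^*=x,\ J\le u\}$.

Suppose that $v\le u$, so that $v=g(x)$, and let $c:=z_ik_i(x,y)$. If $k_i(x,y)\ge0$, then $c-v\ge|v|(1-k_i(x,y))$. Otherwise $c-v\ge|v|$. In both cases $c-v\ge(1-k_i(x,y))/2$. Since $f_i(y)=c+e^\lambda(f_i^\lambda(y)-c)$,
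\begin{equation}\label{eq:margin}
f_i^\lambda(y)\le v\quad\Longrightarrow\quad f_i(y)\le v-(e^\lambda-1)(c-v)\le v-\tfrac\lambda2\big(1-k_i(x,y)\big).
\end{equation}
Thus $E_x^\lambda\subseteq E_x^0$, so $\sum_xP_x(\lambda)\le1$, and the asserted growth holds on $E_x^\tau$. It suffices to prove
\begin{equation}\label{eq:goal}
-\sum_{x\in X}P_x'(\lambda)\le7\ell^3,
\end{equation}
because integration then gives $\sum_x\Prob(E_x^0\setminus E_x^\tau)\le7\ell^3\tau$.

\medskip\noindent\emph{Step 2: Counting support scenarios.}
Fix $x$ and $\lambda$, and let
\[
S_i:=\{y\in X: f_j^\lambda(y)>v\text{ for all }j\ne i\}.
\]
By analogy with the support constraints of \cite{CC}, call $i$ a \emph{support scenario} if $S_i\neq\emptyset$. Let $Q_x$ be their number, and put $r:=\lfloor\ell\rfloor$, so that $\log m\le r<N$. We count by a sequential argument inspired by proofs of the switching lemma \cite{Hastad}.

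For a tuple $(i_1,\dots,i_r)$ of distinct indices, let $y_j$ maximize $\min_{i\notin\{i_j,\dots,i_r\}}f_i^\lambda$, with ties broken in a fixed order. Call the tuple \emph{violating} if $f_{i_j}(y_j)\le u$ for all $j$. Reveal first the scenarios outside the tuple and then $i_1,\dots,i_r$ in turn. Each $y_j$ is known before scenario $i_j$ is revealed, so the tuple is violating with probability $(\ell/N)^r$. The expected number of violating tuples is therefore at most $\ell^r$.

On $E_x^\lambda$, every set of $r$ support scenarios has a violating order. To see this, suppose that $i_1,\dots,i_{j-1}$ have been chosen, and let $I$ be the nonempty remainder of the set. The function $\min_{i\notin I}f_i^\lambda$ exceeds $v$ on $S_{i'}$ for any $i'\in I$, hence also at its maximizer $y_j$. By the definition of $E_x^\lambda$, some $i_j\in I$ then has $f^\lambda_{i_j}(y_j)\le v$. By \eqref{eq:margin}, $f_{i_j}(y_j)\le u$. We conclude that
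\[
\E\Big[\tbinom{Q_x}{r}\one_{E_x^\lambda}\Big]\le\ell^r.
\]
Every integer $Q\ge0$ satisfies $Q\le r+r\binom Qr^{1/r}$. Two applications of H\"older's inequality give
\begin{equation}\label{eq:support}
\sum_x\E\big[Q_x\one_{E_x^\lambda}\big]\le\sum_x\big(rP_x(\lambda)+r\ell P_x(\lambda)^{1-1/r}\big)\le r+r\ell m^{1/r}\le\ell+e\ell^2.
\end{equation}

\medskip\noindent\emph{Step 3: Differentiation.}
Given $z_1,\dots,z_N$, the vectors $\xi_i$ are independent. If $z_i<0$, then $\xi_i$ is standard Gaussian on $\psi_i(x)^\perp$, and we set $m_i:=m-1$. If $z_i=0$, it is standard Gaussian on $\real^m$ conditioned on a half-space through the origin, and we set $m_i:=m$. In both cases $|\xi_i|^2$ has conditional mean $m_i$.

The support of $e^{-\lambda}\xi_i$ does not depend on $\lambda$, and its density at $w$ is a fixed constant times $\exp(m_i\lambda-e^{2\lambda}|w|^2/2)$. The event $E_x^\lambda$ says that $(e^{-\lambda}\xi_i)_i$ lies in a set that does not depend on $\lambda$. Differentiating the product density yields
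\[
-P_x'(\lambda)=\sum_{i=1}^N\E\big[(|\xi_i|^2-m_i)\one_{E_x^\lambda}\big].
\]

In the $i$-th term, condition on $z_1,\dots,z_N$ and on all $\xi_j$ with $j\ne i$. This fixes $v$ and $S_i$, and we may assume $v\le u$. The event $E_x^\lambda$ becomes ``$f_i^\lambda(y)\le v$ for all $y\in S_i$'', which is a convex condition on $\xi_i$. Let $q$ be its conditional probability.

If $S_i=\emptyset$, the condition is vacuous and the conditional expectation is zero. Otherwise, the condition and the support of $\xi_i$ define a convex set of $m_i$-dimensional Gaussian measure at least $q/2$. Lemma~\ref{lem:convex} bounds the conditional expectation by
\[
2q\log(2/q)\le2\ell q+2e^{-\ell},
\]
where we used $\max_{q>0}\{q\log(2/q)-\ell q\}=2e^{-\ell-1}$. Hence $-P_x'(\lambda)\le2\ell\,\E[Q_x\one_{E_x^\lambda}]+2Ne^{-\ell}$. By \eqref{eq:support} and $\ell\ge2+\log(Nm)$, the sum over $x$ is at most $2\ell^2+2e\ell^3+1\le7\ell^3$. This proves \eqref{eq:goal}. \qed

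\subsection{Proof of Theorem~\ref{thm:main}}
For $s>0$, let $a_0:=s/(6\sqrt\ell)$ and $A(x):=\{i:f_i(x)\le g(x)+2a_0\}$.

\begin{lemma}[Few nearly worst scenarios]\label{lem:few}
If $s>0$, then $\Prob(|A(x)|>8\ell)\le2e^{-\ell}$ for each $x\in X$.
\end{lemma}
\begin{proof}
We may assume $N>8\ell$. For $0\le b\le1/(B+2)$ and every real $z$,
\begin{equation}\label{eq:shift}
\Phi(z+b)\le e\,\Phi(z)+1/N.
\end{equation}
Indeed, if $z+b\le-B$, the left side is at most $1/N$. Otherwise $(\log\Phi)'\le B+2$ on $[z,z+b]$ by \eqref{eq:mills}.

Let $G$ be the distribution function of $f_1(x)$, and choose $u$ with $G(u)=\ell/N$. Then $\Prob(g(x)>u)\le e^{-\ell}$. The law $G$ is a mixture of centered normals with standard deviations at least $s$, and $2a_0/s=1/(3\sqrt\ell)\le1/(B+2)$. So \eqref{eq:shift} gives $NG(u+2a_0)\le e\ell+1\le(e+1)\ell$.

The binomial variable $Z:=|\{i:f_i(x)\le u+2a_0\}|$ thus satisfies
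\[
\Prob(Z>8\ell)\le e^{-8\ell}\,\E e^Z\le e^{(e^2-1)\ell-8\ell}\le e^{-\ell}.
\]
Finally, $|A(x)|\le Z$ whenever $g(x)\le u$.
\end{proof}

Consider the following events, each quantified over all of its indices.
\begin{enumerate}
\item[(a)] $L^i_t(x)\le f_i(x)\le U^i_t(x)$. The posteriors are Gaussian, so this fails with probability at most $Nm\sum_te^{-\beta_t/2}=\epsilon/2$.
\item[(b)] $|A(x)|\le8\ell$. For $s>0$, this fails with probability at most $2me^{-\ell}\le\epsilon/4$.
\item[(c)] $|f_i(x)-f_i(y)|\le2\sqrt\ell\dist_{\delta_i}(x,y)$. This fails with probability at most $Nm^2e^{-2\ell}\le\epsilon/8$.
\end{enumerate}

\noindent\emph{Statement 1.}
Let $w_t:=2\sqrt{\beta_t}\,\sigma^{i_t}_{t-1}(x_t)$. On (a), the choices of $i_t$ and $x_t$ give
\[
L^{i_t}_t(x_t)\le g(x_t)\le J\le\min_iU^i_t(x_t)\le U^{i_t}_t(x_t).
\]
The value $f_{i_t}(x_t)$ lies in the same interval. Therefore
\begin{equation}\label{eq:width}
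r_t\le w_t\qquad\text{and}\qquad f_{i_t}(x_t)-g(x_t)\le w_t.
\end{equation}
Lemma~\ref{lem:info}, applied to each scenario, gives $\sum_{t\le T}w_t^2\le C_\rho\beta_T\Gamma_T$. The Cauchy--Schwarz inequality proves statement 1.

\medskip
For the other statements, assume (a)--(c). For $a>0$, let $\mathcal T_a:=\{t\le T:w_t\le a\}$. Outside $\mathcal T_a$ we have $w_t\le w_t^2/a$, so
\begin{equation}\label{eq:split}
\Rwc_T\le\Big(\frac1T\sum_{t\in\mathcal T_a}w_t^2\Big)^{1/2}+\frac{C_\rho\beta_T\Gamma_T}{aT}.
\end{equation}
Moreover, for any $y\in X$,
\begin{equation}\label{eq:transfer}
w_t\le a_0\ \text{ and }\ \sup_\delta\dist_\delta(x_t,y)\le\frac{s}{24\ell}\quad\Longrightarrow\quad i_t\in A(y).
\end{equation}
Indeed, by (c), each $f_i$, and hence $g$, changes by at most $a_0/2$ between $x_t$ and $y$. Now apply \eqref{eq:width}.

\medskip\noindent\emph{Statement 2.}
Take $a=a_0$ and pick $y_j\in X_j$. By \eqref{eq:transfer}, the iterations in $\mathcal T_a$ with $x_t\in X_j$ use only scenarios in $A(y_j)$. By (b) and Lemma~\ref{lem:info}, their squared widths sum to at most $8\ell C_\rho\beta_T\gamma_T(X_j)$. Sum over $j$ and apply \eqref{eq:split}.

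\medskip\noindent\emph{Statement 3.}
If $N<8\ell$, the claim follows from statement 1. Assume $N\ge8\ell$. By Assumption~\ref{as:comp}, points at distance zero for one $\delta$ are at distance zero for all $\delta$. They have equal values in all scenarios almost surely, so we may identify them. If only one point remains, \eqref{eq:close} below is trivial.

Otherwise, apply Proposition~\ref{prop:growth} conditionally on $\delta_1,\dots,\delta_N$, with $\tau=p/(7\ell^3)$. Its conclusion fails with probability at most $p+\epsilon/8$. Take $a=p/(2^{14}\kappa\ell^5)\le a_0$. For $t\in\mathcal T_a$ we have $r_t\le a$. Since $\dist_\delta^2=2(1-k^\delta)$,
\begin{equation}\label{eq:close}
\sup_\delta\dist_\delta(x_t,x^*)^2\le\kappa\min_i\dist_{\delta_i}(x_t,x^*)^2\le\frac{4\kappa a}{\tau}=\frac{28}{2^{14}\ell^2}\le\frac1{(24\ell)^2}.
\end{equation}
By \eqref{eq:transfer}, all these iterations use scenarios in $A(x^*)$. Hence $\sum_{t\in\mathcal T_a}w_t^2\le8\ell C_\rho\beta_T\gamma_T$, and \eqref{eq:split} gives the claim. The total failure probability is at most $\epsilon+p$. \qed

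\subsection{Proof of Corollary~\ref{cor:rates}}
Since $\Rwc_T\le2\max_{i,x}|f_i(x)|$, we have $\E(\Rwc_T)^2=O(\log(Nm))$. In particular, $\E\Rwc_T=\tilde O(1)$. Also, for any number $V\ge0$,
\begin{equation}\label{eq:expect}
\E\Rwc_T\le V+\int_0^T\Prob(\Rwc_T>V+z)\,dz+\frac{\E(\Rwc_T)^2}{T}.
\end{equation}
Thus a bound $V$ that holds with probability $1-\epsilon$ holds in expectation up to $\tilde O(1/T)$. Statement 1 follows from Theorem~\ref{thm:main}(1) and (2), with the partition into singletons.

For statement 2, Theorem~\ref{thm:main}(3) gives $\Prob(\Rwc_T>V+z)\le\epsilon+\min\{1,V'/z\}$, where $V=\tilde O(\sqrt{\gamma_T/T})$ and $1/T\le V'=\tilde O(\kappa N\gamma_T/T)$. The integral in \eqref{eq:expect} is then at most $1/T+V'(1+2\log T)$.

For statement 3, partition $X$ into sets of $\dist_\delta$-diameter at most $\min\{s/(24\ell),\,a_0/(4\sqrt{\beta_T})\}$ for all $\delta$. A grid achieves this with $\tilde O(1)$ sets. As in the proof of Theorem~\ref{thm:main}(2), the iterations in $\mathcal T_{a_0}$ contribute $\tilde O(\sqrt{\gamma_T/T})$.

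After $j$ observations of $f_i$ in one set, their average estimates $f_i$ anywhere in that set with mean squared error at most $a_0^2/(16\beta_T)+\rho^2/j$. The posterior variance is no larger. So a further query of $f_i$ in that set has $w_t\le a_0$ once $j\ge6\beta_T\rho^2/a_0^2$. Only $\tilde O(N)$ iterations therefore lie outside $\mathcal T_{a_0}$, and each has $r_t\le2\sqrt{\beta_T}$. Apply \eqref{eq:expect}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\Lambda:=\log(23Nm)$. Consider $f_i(x)=o_i+\sigma W_{ix}$, with fixed offsets $o_i$ and independent standard normals $W_{ix}$. The values $g(x)$ are then independent and identically distributed. Define $u_0<u_1$ by
\[
\Prob(g(x)>u_0)=\frac1{8m},\qquad\Prob(g(x)>u_1)=\frac1{16m}.
\]
Put $z_i:=(u_1-o_i)/\sigma$ and $\bar p:=\max_i\Phi(z_i)$. Since $\prod_i(1-\Phi(z_i))=1/(16m)$, we have $\bar p\ge1/(2N)$. If the offsets are equal, then also $\bar p\le\Lambda/N$. The next lemma adapts the change of measure argument of \cite{ACFS}.

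\begin{lemma}[Instantaneous lower bound]\label{lem:plant}
If $2048(t-1)\sigma^2\bar p\Lambda\le\rho^2m$, then every algorithm has $\E r_t\ge\sigma/(1000\Lambda^{3/2})$.
\end{lemma}
\begin{proof}
We first bound $u_1-u_0$. The function $H(z):=-\log\Phi(-z)$ is convex, and $\sum_iH(z_i)=\log(16m)$. By \eqref{eq:mills},
\[
H'(z)\le\begin{cases}2\phi(B)\le1/N,&z\le-B,\\ 2(1+B)\Phi(z)\le2(1+B)H(z),&-B\le z\le0,\\ 1+z\le2\log2+z^2\le2H(z),&z\ge0.\end{cases}
\]
Hence $\sum_iH'(z_i)\le2(1+B)\Lambda+1\le5\Lambda^{3/2}$. Replacing $u_1$ by $u_0$ lowers $\sum_iH(z_i)$ by $\log2$. By convexity,
\begin{equation}\label{eq:gap}
u_1-u_0\ge\sigma\log2/(5\Lambda^{3/2}).
\end{equation}

Let $\Prob_y$ be the law conditioned on $g(y)>u_1$, and let $n^*:=8(t-1)/m$. Let $\mathcal A_y$ be the event that $x_t\ne y$ and that $y$ is queried at most $n^*$ times before iteration $t$. Then
\[
\frac1m\sum_y\Prob(\mathcal A_y)\ge1-\frac1m-\frac18\ge\frac38.
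\]
Stop the run when $x_t$ is chosen, or earlier if the next query would raise the count at $y$ above $n^*$. The stopped record determines $\mathcal A_y$. Let $\mathrm{KL}_y$ be the relative entropy of its law under $\Prob_y$ with respect to its law under $\Prob$.

To bound $\mathrm{KL}_y$, draw $W'$ from $\Prob_y$. Independently for each $i$, with probability $\Phi(z_i)$, replace $W'_{iy}$ by a standard normal conditioned to be at most $z_i$. The resulting array $W$ has law $\Prob$. For a standard normal $Z$,
\[
\E\big[(W'_{iy}-W_{iy})^2\mid W'\big]\le2\bar p\max_j(W'_{jy})^2+2\bar p\,\E\big[Z^2\mid Z\le\max_jz_j\big].
\]
Since $\E e^{Z^2/4}=\sqrt2$, Jensen's inequality gives
\[
\E\max_j(W'_{jy})^2\le4\log(16\sqrt2Nm)\le4\Lambda,\qquad \E\big[Z^2\mid Z\le\max_jz_j\big]\le4\log(\sqrt2/\bar p)\le4\Lambda.
\]
For fixed $(W',W)$, the chain rule shows that the relative entropy of the stopped records is $\frac{\sigma^2}{2\rho^2}\sum_in_i(W')(W'_{iy}-W_{iy})^2$. Here $n_i(W')$ is the expected number of queries of $(y,i)$ under $W'$, and $\sum_in_i(W')\le n^*$. Joint convexity of relative entropy now gives
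\[
\mathrm{KL}_y\le8n^*\sigma^2\bar p\Lambda/\rho^2\le1/32.
\]

By Pinsker's inequality, $\frac1m\sum_y\Prob_y(x_t\ne y)\ge\frac38-\frac18=\frac14$. Also, $\Prob_y(\max_{x\ne y}g(x)>u_0)\le1/8$. The events
\[
\big\{g(y)>u_1,\ \max_{x\ne y}g(x)\le u_0,\ x_t\ne y\big\},\qquad y\in X,
\]
are disjoint, and their probabilities therefore sum to at least $\frac1{16}\cdot\frac18$. On each of them $r_t\ge u_1-u_0$. The claim follows from \eqref{eq:gap}.
\end{proof}

\noindent\emph{Statement 1.}
First take $k(x,y)=1-\sigma^2+\sigma^2\one_{x=y}$, with $\sigma^2=\min\{1,\rho^2m/(2048\Lambda T)\}$. This is the model above with independent $\mathcal N(0,1-\sigma^2)$ offsets. Conditionally on the offsets, Lemma~\ref{lem:plant} applies to all $t\le T$. Hence
\[
\E\Rwc_T\ge c_\rho\Lambda^{-2}\min\{1,\sqrt{m/T}\}.
\]
Next take $k(x,y)=\sigma^2\one_{x=y}$, with $\sigma=\max\{s,\min\{1,\sqrt{Nm/T}\}\}$. The offsets vanish, so the lemma applies to at least $\min\{T,\rho^2Nm/(2048\sigma^2\Lambda^2)\}$ iterations. Hence
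\[
\E\Rwc_T\ge c_\rho\Lambda^{-7/2}\min\Big\{\sigma,\frac{Nm}{\sigma T}\Big\}\ge c_\rho\Lambda^{-7/2}\min\Big\{1,\sqrt{\frac{Nm}T},\frac{Nm}{sT}\Big\}.
\]
The final minima in these two displays sum to at least $\Psi$. One of the two kernels thus proves the statement.

\medskip\noindent\emph{Statement 2.}
Define $u$ by $\Phi(u)=1/(8N)$, and let $b:=1/|u|\le1$. By \eqref{eq:mills}, a standard normal lies in $[u-2b,u-b]$ with probability at least $b\phi(u-2b)\ge e^{-4}\Phi(u)$.

If $\dist_{\delta_i}(x,y)\ge r_0$, then $k^{\delta_i}(x,y)\le1-r_0^2/2$. For $N\ge N_0(r_0)$, the conditional mean of $f_i(y)$ then exceeds $u$ whenever $f_i(x)\in[u-2b,u-b]$. Consequently, with $c_0:=e^{-4}/16$,
\begin{equation}\label{eq:dip}
\Prob\big(f_i(x)\le u-b,\ f_i(y)>u\mid\delta_i\big)\ge c_0/N.
\end{equation}

Let $t-1\le N/2$. Condition on all $\delta_i$, on the history up to the choice of $x_t$, and on the entire functions of the scenarios already queried. At least $N/2$ scenarios are unqueried, and they remain independent with their prior laws. With probability at least $3/4$, all queried scenarios exceed $u$ at both $y_1$ and $y_2$. Assume that this holds.

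By the triangle inequality, some $y\in\{y_1,y_2\}$ has $\dist_{\delta_i}(x_t,y)\ge r_0$ for at least $N/4$ unqueried scenarios. With probability at least $7/8$, all unqueried scenarios exceed $u$ at $y$. Conditioning on this event preserves their independence and does not decrease the probability in \eqref{eq:dip}. So, with conditional probability at least $1-e^{-c_0/4}$, one of them has $f_i(x_t)\le u-b$. In that case $r_t\ge g(y)-g(x_t)\ge b$.

Since $b\ge1/\sqrt{2\log(8N)}$, summing over these at least $\min\{T,N/2\}$ iterations proves the statement. \qed

\subsection{Proof of Proposition~\ref{prop:cons}}
Statement 1 is Corollary~\ref{cor:rates}(1) with $N=\Theta(T^\nu)$. The same corollary gives statement 2 when $N\le\sqrt T$.

Suppose that $N>\sqrt T$. Each $g(x)$ is a minimum of $N$ independent standard normals, so all $g(x)$ have the same mean $\bar g$. By the variance bound in Section~\ref{sec:background},
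\[
\E\Rwc_T\le2\,\E\max_x|g(x)-\bar g|\le2\sqrt{Cm/\log N}=O(1/\sqrt{\log T}).
\]
The two optimality claims follow from Theorem~\ref{thm:lower}(2), with $N=\Theta(T^\nu)$ and $N=\Theta(T)$ respectively. \qed

\end{document}
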